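# Contribution ratios of standardized data in the high-dimension, low-sample-size context: confidence limits and their optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional data are often standardized before principal component analysis. We study the consequences when the dimension $d$ grows and the sample size $n\ge3$ stays fixed. The data are normal with unknown means and variances, and their correlation matrix has at most $n-2$ dominant eigenvalues. With one dominant eigenvalue, we show that the chi-square limit known for the noise-reduction estimator never survives standardization. We embed this estimator in a sequence of statistics from which the inference can be rebuilt. If the communalities do not concentrate at 0 and 1, we obtain a confidence interval for the cumulative contribution ratio that is asymptotically valid, and asymptotically exact for one dominant eigenvalue. We then determine how closely any upper confidence limit can approach the best possible coverage and accuracy. For one eigenvalue of order $d$, bounded remaining eigenvalues and nondegenerate loadings, the minimax error is $\exp\{-\sqrt{(2q/\pi)\log d}\}$ up to powers of $\log d$, where $q$ is the relevant chi-square quantile. In the same setting, an $F$-type test of equality of two correlation matrices has polynomially small size error.

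## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, the many variables can partly make up for the few observations. Hall et al. (2005) described the geometry that emerges as $d\to\infty$ with $n$ fixed, and Jung et al. (2012) derived the corresponding limits for principal components (PCs). Yata and Aoshima (2012) used this geometry to define the noise-reduction (NR) estimator $\tilde\lambda_1$ of the largest eigenvalue. Ishii et al. (2016) showed that $(n-1)\tilde\lambda_1/\lambda_1\Rightarrow\chi^2_{n-1}$ when one eigenvalue of the covariance matrix dominates, the first PC score is normal, and a moment condition holds. From this they obtained a confidence interval for the first contribution ratio and two-sample $F$ tests.

In their data analysis, the data were first standardized so that the sample covariance matrix has trace $d$. Scaling each variable by its sample standard deviation is routine, but their theorems do not cover it. With $n$ fixed, none of the $d$ variances is estimated consistently, so they are incidental parameters in the sense of Neyman and Scott (1948). The existing theory for spiked correlation matrices, such as Morales-Jimenez et al. (2021) and Yin and Zhou (2024), lets $n\to\infty$. So do the intervals of Fan et al. (2024) for contribution ratios of covariance matrices. We know of no earlier fixed-$n$ inference for the contribution ratios of a correlation matrix.

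We show that such inference is possible for normal data, and we find its optimal error. Standardized data reveal a Laplace transform of the signal-to-noise ratios of the variables, but only on $[0,1]$. A confidence limit requires this transform on $[0,\infty)$. The cost of the extrapolation is the rate stated in the abstract.

Let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be i.i.d. as $N_d(\boldsymbol\mu,\boldsymbol{DRD})$, where $\boldsymbol D=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ is positive and $\boldsymbol R$ is a correlation matrix. All parameters are unknown. Put $\nu=n-1$ and fix $r$ with $1\le r\le n-2$ and $r<d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\boldsymbol R$, with orthonormal eigenvectors $\boldsymbol h_s$. The cumulative contribution ratio is $T/d$, where $T=\lambda_1+\dots+\lambda_r$.

The $i$-th variable has loading vector $\boldsymbol\rho_i=(\lambda_1^{1/2}h_{1i},\dots,\lambda_r^{1/2}h_{ri})^T$ and communality $\|\boldsymbol\rho_i\|^2\le1$. Note that $\sum_i\|\boldsymbol\rho_i\|^2=T$. Define
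$$
\tau_i=\frac{\|\boldsymbol\rho_i\|^2}{1-\|\boldsymbol\rho_i\|^2},\qquad
\varepsilon^2=\frac{\sum_{s>r}\lambda_s^2}{T^2}+\frac{\lambda_{r+1}}{T},\qquad
v=\frac1T\sum_{i=1}^d\|\boldsymbol\rho_i\|^2(1-\|\boldsymbol\rho_i\|^2).
$$
We use the following conditions where indicated.

**(C-i)** $\varepsilon\to0$ as $d\to\infty$.

**(C-ii)** $\liminf_{d\to\infty}v>0$.

For $r=1$, (C-i) is equivalent to the spike condition (A-ii) of Ishii et al. (2016), applied to $\boldsymbol R$. Condition (C-ii) holds, for example, if the communalities are bounded away from 1.

Take $\nu$ orthonormal contrasts of the $n$ observations. For the $i$-th variable they form the vector $\sigma_i(\boldsymbol Z\boldsymbol\rho_i+\boldsymbol e_i)\in\mathbb R^\nu$. Here $\boldsymbol Z$ is a $\nu\times r$ matrix of independent $N(0,1)$ entries. The $\boldsymbol e_i$ are jointly normal and independent of $\boldsymbol Z$, with $\mathrm{Cov}(\boldsymbol e_i,\boldsymbol e_k)=\Omega_{ik}\boldsymbol I_\nu$ and $\boldsymbol\Omega=\sum_{s>r}\lambda_s\boldsymbol h_s\boldsymbol h_s^T$. The standardized data are the unit vectors
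$$
\boldsymbol y_i=\frac{\boldsymbol Z\boldsymbol\rho_i+\boldsymbol e_i}{\|\boldsymbol Z\boldsymbol\rho_i+\boldsymbol e_i\|},\qquad i=1,\dots,d.
$$
The dual matrix $\boldsymbol S_D=\sum_i\boldsymbol y_i\boldsymbol y_i^T$ has the same nonzero eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ as the sample correlation matrix. Let $\hat{\boldsymbol P}$ be the projection onto its first $r$ eigenvectors. Let $W_-\le W_+$ be the extreme eigenvalues of $\boldsymbol Z^T\boldsymbol Z$, and put
$$
\theta_i=\frac{\|\boldsymbol Z\boldsymbol\rho_i\|^2}{2(1-\|\boldsymbol\rho_i\|^2)}\in[0,\infty].
$$
When $r=1$, $W=W_\pm$ is distributed as $\chi^2_\nu$ and $\theta_i=W\tau_i/2$. We write $G$ for the c.d.f. of $\chi_\nu^2$. Functions are extended to $0$ and $\infty$ by continuity. Positive constants $c,C$ depend only on $n$ and on quantities declared fixed.

Section 2 describes the standardized data, and Section 3 constructs the confidence intervals. Section 4 gives the optimal error. Section 5 treats two samples, and Section 6 discusses limitations. All proofs are in the Appendix.

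## 2. Asymptotic properties of standardized data

### 2.1. Moments of the sample communalities

Let $P_j^{(a,b)}$ denote the Jacobi polynomials. Put $Q_j(t)=P_j^{(0,\nu/2)}(1-2t)$ and
$$
\beta_j(\theta)=\int_0^1\theta e^{-\theta t}\,Q_{j-1}(t)(1-t)^{\nu/2}\,dt,\qquad j\ge1. \tag{2.1}
$$

**Lemma 2.1.** *Let $\boldsymbol g\sim N_\nu(\boldsymbol m,\boldsymbol I_\nu)$ with $\theta=\|\boldsymbol m\|^2/2>0$. For every spherical harmonic $Y$ of degree $2j$,*
$$
E\,Y(\boldsymbol g/\|\boldsymbol g\|)=\beta_j(\theta)\,Y(\boldsymbol m/\|\boldsymbol m\|).
$$
*Moreover, $0\le\beta_j\le\beta_1\le1$, $\beta_j(0)=0$ and $\beta_j(\infty)=1$.*

Such moments of the projected normal distribution are classical confluent hypergeometric functions; see Watson (1983) for background. What matters here is the form (2.1). It shows that
$$
B_j=\sum_{i=1}^d\beta_j(\theta_i),\qquad j=1,2,\dots,
$$
are the Jacobi coefficients on $[0,1]$ of the Laplace transform $\sum_i\theta_ie^{-\theta_it}$.

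Let $J_j(w)$ be $P_j^{((\nu-r)/2-1,\;r/2-1)}(2w-1)$, normalized so that $J_j(1)=1$. We estimate $B_j$ from the sample communalities $\|\hat{\boldsymbol P}\boldsymbol y_i\|^2$ by
$$
\hat B_j=\sum_{i=1}^dJ_j(\|\hat{\boldsymbol P}\boldsymbol y_i\|^2).
$$

**Theorem 2.1.** *For every $d$ and $\boldsymbol R$ there is a random variable $N\ge0$ such that*
$$
|\hat B_j-B_j|\le Cj^{\nu+3}N\quad\text{for all }j,\qquad E(N^2\mid\boldsymbol Z)\le C(W_++W_-^{-2})\,\varepsilon^2T^2.
$$

### 2.2. The NR estimator after standardization

Let $r=1$ and write $\rho_i$ for the scalar loading. Since $J_1(w)=(\nu w-1)/(\nu-1)$, we have
$$
\hat B_1=\hat\lambda_1-\frac{d-\hat\lambda_1}{n-2}=\tilde\lambda_1 .
$$
Thus the NR estimator is the first member of the sequence $\hat B_j$.

**Proposition 2.1.** *Let $r=1$ and assume (C-i). Then $\tilde\lambda_1=\sum_i\beta_1(W\tau_i/2)+o_p(\lambda_1)$ and $\|\hat{\boldsymbol P}\boldsymbol Z\|/\|\boldsymbol Z\|=1+o_p(1)$. Furthermore:*

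*(i) if $\max_i\rho_i^2\to0$, then $(n+1)\tilde\lambda_1/\lambda_1\Rightarrow\chi^2_{n-1}$;*

*(ii) if $v\to0$, then $\tilde\lambda_1/\lambda_1=1+o_p(1)$;*

*(iii) in no case does $(n-1)\tilde\lambda_1/\lambda_1\Rightarrow\chi^2_{n-1}$ hold.*

**Remark 2.1.** The direction of the centered first PC scores is still recovered. The limit law of $\tilde\lambda_1$, however, now depends on the unknown distribution of the loadings. By (i) and (ii), no constant multiple of $\tilde\lambda_1/\lambda_1$ is pivotal.

## 3. Confidence intervals for the contribution ratio

### 3.1. A benchmark

For $m,q>0$ define
$$
H(m)=\sum_{i=1}^d\frac{m\tau_i}{1+m\tau_i},\qquad \Lambda(q)=\sum_{i=1}^d\frac{\theta_i}{\theta_i+q/2}.
$$
The function $H$ is nondecreasing, $H(1)=T$, and
$$
H(W_-/q)\le\Lambda(q)\le H(W_+/q). \tag{3.1}
$$
Choose $0<a<b<\infty$ with $P(a\le W_-,\ W_+\le b)=1-\alpha$. Then $[\Lambda(b),\Lambda(a)]$ covers $T$ with probability at least $1-\alpha$. If $r=1$ and $v>0$, the coverage is exactly $1-\alpha$. This interval is not computable, because the $\theta_i$ are unobserved and none of them can in general be estimated consistently.

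### 3.2. Estimation of the benchmark

In the spirit of Kiefer and Wolfowitz (1956), we estimate the distribution of the $\theta_i$. Let $\gamma$ be the measure on $[0,\infty]$ that places mass $\theta_i/(1+\theta_i)$ at each $\theta_i$. Put
$$
b_j(\theta)=(1+\theta^{-1})\beta_j(\theta),\qquad h_q(\theta)=\frac{1+\theta}{\theta+q/2}.
$$
Then $B_j=\int b_j\,d\gamma$ and $\Lambda(q)=\int h_q\,d\gamma$. Let $\hat\gamma$ minimize
$$
\sum_{j\ge1}j^{-2\nu-8}\Big(\hat B_j-\int b_j\,d\gamma'\Big)^2 \tag{3.2}
$$
over finite nonnegative measures $\gamma'$ on $[0,\infty]$, and set $\hat\Lambda(q)=\int h_q\,d\hat\gamma$. This is a convex problem that requires no knowledge of $\varepsilon$. A minimizer exists, and all minimizers give the same $\hat\Lambda$.

**Theorem 3.1.** *Fix $q>0$. There is a constant $C$ with the following property. Put*
$$
\zeta_q(L)=L^C\exp\big(-2\sqrt{qL/\pi}\big).
$$
*For all $d$, $\boldsymbol\mu$, $\boldsymbol D$, $\boldsymbol R$ and all $L\ge2$ such that $\varepsilon\le e^{-L}$,*
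$$
P\Big(\Big|\frac{\hat\Lambda(q)}{\Lambda(q)}-1\Big|>\zeta_q(L)\Big)\le\zeta_q(L).
$$

**Corollary 3.1.** *Under (C-i) and (C-ii),*
$$
P\Big(\frac Td\in\Big[\frac{\hat\Lambda(b)}d,\frac{\hat\Lambda(a)}d\Big]\Big)\ge1-\alpha+o(1)
$$
*as $d\to\infty$, with equality when $r=1$. More precisely, if $r=1$, $v>0$ and $\varepsilon\le e^{-L}$ with $L\ge2$, then*
$$
\sup_x\big|P\{\hat\Lambda(q)<x\}-P\{\Lambda(q)<x\}\big|\le C\zeta_q(L)/v. \tag{3.3}
$$

## 4. Optimal error of confidence limits

In this section $r=1$ and $\alpha\in(0,1)$ is fixed. Let $q=G^{-1}(\alpha)$. We consider upper confidence limits $U$ for $\lambda_1$, equivalently $U/d$ for the first contribution ratio. They may be randomized and may use the unstandardized data.

### 4.1. The best possible accuracy

A good limit covers $\lambda_1$ and excludes false values $x>\lambda_1$. The benchmark $\Lambda(q)$ excludes $x$ with probability
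$$
\pi_{\boldsymbol R}(x)=P\{H(W/q)<x\}.
$$
No valid limit does better.

**Proposition 4.1.** *Let $\boldsymbol R$ have $v>0$. Suppose that $P(U<\lambda_1)\le\alpha$ for all $\boldsymbol\mu$, all $\boldsymbol D$ and all correlation matrices whose $\varepsilon$ does not exceed that of $\boldsymbol R$. Then, under $\boldsymbol R$,*
$$
\inf_{\boldsymbol\mu,\boldsymbol D}P(U<x)\le\pi_{\boldsymbol R}(x)\quad\text{for every }x>\lambda_1.
$$

### 4.2. The minimax error

Fix $\bar\lambda\ge1$ and $0<v_0\le1/20$, and let
$$
\mathcal R_d=\Big\{\boldsymbol R:\ \lambda_2\le\bar\lambda,\ \ \sum_i\rho_i^2(1-\rho_i^2)\ge v_0d\Big\}.
$$
We measure the error of $U$ by the larger of its undercoverage and its loss of accuracy:
$$
\mathcal E_d(U)=\sup_{\boldsymbol R\in\mathcal R_d,\ \boldsymbol\mu,\ \boldsymbol D}\max\Big\{0,\ P(U<\lambda_1)-\alpha,\ \sup_{x>\lambda_1}\big[\pi_{\boldsymbol R}(x)-P(U<x)\big]\Big\}.
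$$
The following is our main result.

**Theorem 4.1.** *For every fixed $n\ge3$ there is a constant $C$ such that, for all large $d$,*
$$
(\log d)^{-C}e^{-\sqrt{(2q/\pi)\log d}}\ \le\ \inf_U\mathcal E_d(U)\ \le\ \mathcal E_d\big(\hat\Lambda(q)\big)\ \le\ (\log d)^{C}e^{-\sqrt{(2q/\pi)\log d}}.
$$

Thus the best possible accuracy is attained in the limit, but no procedure approaches it at a rate $d^{-c}$. The lower bound already holds for one-factor models with independent errors.

**Remark 4.1.** Relating minimax rates for linear functionals to a modulus of continuity is due to Donoho and Liu (1991). Polyanskiy and Wu (2019) bound such moduli by complex analysis. Our proof uses the exponent $(2/\pi)\arcsin(1/t)$, which Brown and Grabovsky (2024) found for the extrapolation of completely monotone functions. Rates between logarithmic and polynomial also occur in deconvolution (Butucea and Comte, 2009). The new steps are the reduction of standardized data to an extrapolation problem and the matching bounds for confidence limits.

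Ishii et al. (2016) allow nonnormal noise. For the correlation matrix, normality cannot simply be dropped.

**Proposition 4.2.** *Extend the supremum in $\mathcal E_d$ to one-factor models with a normal factor and independent errors, in which the error of the $i$-th variable has distribution $(1-p_i)N(0,1)+p_iN(0,4)$ with $p_i\in[0,1]$. Then $\liminf_{d\to\infty}\inf_U\mathcal E_d(U)>0$ for every fixed $n$.*

## 5. Equality test of two correlation matrices

Consider two independent normal samples of fixed sizes $n_k\ge3$, with correlation matrices $\boldsymbol R_k$, $k=1,2$. Their means and variances are arbitrary and may differ. We test $H_0:\boldsymbol R_1=\boldsymbol R_2$, taking $r=1$ and marking the sample by the index $k$.

Put $p=3\max(n_1,n_2)+4$ and
$$
\psi(\theta)=\int_0^1(1-x)^p\theta e^{-\theta x}dx,\qquad
\hat\Psi_k(t)=\int(1+\theta^{-1})\psi(t\theta)\,\hat\gamma_k(d\theta).
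$$
Then $\hat\Psi_k(t)$ estimates $\mathcal H_k(tW_k)$, where $\mathcal H_k(x)=\sum_i\psi(x\tau_{i(k)}/2)$. Let $F_{\nu_1,\nu_2}(\alpha)$ be the upper $\alpha$ point of the $F$ distribution. Fix $t_1,t_2\in(0,1]$ with $t_2/t_1=(\nu_1/\nu_2)F_{\nu_1,\nu_2}(\alpha)$. We reject $H_0$ when $\hat\Psi_1(t_1)>\hat\Psi_2(t_2)$.

**Theorem 5.1.** *Let $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$ and $v=\min(v_1,v_2)>0$. The rejection probability differs from $P\{\mathcal H_1(t_1W_1)>\mathcal H_2(t_2W_2)\}$ by at most $C\varepsilon^{1/5}/v$. In particular, under $H_0$ it differs from $\alpha$ by at most $C\varepsilon^{1/5}/v$.*

On $\mathcal R_d$ the size error is $O(d^{-1/10})$; we have not optimized this exponent. The rate is polynomial because two Laplace transforms can be compared inside $[0,1]$, without extrapolation. The test is directed at stronger loadings in the first population. It does not compare PC directions.

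## 6. Discussion

Our results assume normality, and the constants depend on $n$. For $r\ge2$ the interval may be conservative. Optimality is proved only for upper limits with $r=1$.

The slow rate matters mainly for very small samples. The exponential factor in Theorem 4.1 exceeds $d^{-1/2}$ exactly when $\log d>8q/\pi$. For $\alpha=0.05$ and $d=10^4$ it is about $0.46$ when $n=3$ and about $0.012$ when $n=10$. These figures ignore the logarithmic factors. The weights in (3.2) were chosen for the proof, and we have not studied numerical performance.

## Appendix A

We use standard properties of Jacobi polynomials (Szegő, 1975, Sections 4.2–4.3 and Theorem 7.32.1). For the inner product $\langle f,g\rangle=\int_0^1f(t)g(t)(1-t)^{\nu/2}dt$, the $Q_j$ are orthogonal and $\langle Q_j,Q_j\rangle=(2j+1+\nu/2)^{-1}$. On $[0,1]$, both $|Q_j|$ and $|J_j|$ are at most $C(j+1)^{\nu/2}$.

Also, $Q_j$ is an eigenfunction, with eigenvalue $-j(j+1+\nu/2)$, of the symmetric operator $g\mapsto t(1-t)g''+\{1-(2+\nu/2)t\}g'$. Applying this operator $l=\nu+3$ times gives
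$$
|\langle g,Q_j\rangle|\le C\|g\|_{C^{2l}[0,1]}\,(j+1)^{-2l-1/2}. \tag{A.1}
$$
Below, $p\ge3n+4$ is a fixed integer, so that $p>2l+\nu/2$ and $p\ge 2l+2$.

***Proof of Lemma 2.1.*** Extend $Y$ to a homogeneous harmonic polynomial. Completing the square and using the mean value property, we obtain
$$
E\{Y(\boldsymbol g)e^{-s\|\boldsymbol g\|^2/2}\}=(1+s)^{-\nu/2-2j}e^{-\theta s/(1+s)}Y(\boldsymbol m).
$$
Integrate this against $s^{j-1}ds/\{2^j(j-1)!\}$ over $(0,\infty)$ and put $t=s/(1+s)$. The result is the asserted identity with the factor
$$
\frac{\theta^j}{(j-1)!}\int_0^1t^{j-1}(1-t)^{j-1+\nu/2}e^{-\theta t}dt. \tag{A.2}
$$
After $j-1$ integrations by parts, Rodrigues' formula turns (A.2) into (2.1). Finally, (A.2) equals $E(1-X_j/\theta)_+^{j-1+\nu/2}$, where $X_j$ is a sum of $j$ independent standard exponential variables. This gives the remaining claims. □

We record that
$$
\beta_1(\theta)=1-Ee^{-\theta V},\qquad V\sim\mathrm{Beta}(1,\nu/2). \tag{A.3}
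$$
Hence $b_1$ is continuous and positive on $[0,\infty]$. In particular, $c\le b_1\le C$ and $0\le b_j\le C$.

***Proof of Theorem 2.1.*** Let $Y_{j1},\dots,Y_{jk_j}$ be an orthonormal basis of the spherical harmonics of degree $2j$ under the uniform distribution. Here $k_j\le Cj^{\nu-2}$. Put $\Phi_j=k_j^{-1/2}(Y_{j1},\dots,Y_{jk_j})^T$. By the addition theorem, $\|\Phi_j\|=1$.

Extend $\Phi_j$ to be homogeneous of degree zero. Bernstein's inequality along great circles bounds its first and second derivatives at $\boldsymbol m$ by $Cj/\|\boldsymbol m\|$ and $Cj^2/\|\boldsymbol m\|^2$. Consequently,
$$
\begin{aligned}
\|\Phi_j(\boldsymbol m+\boldsymbol\xi)-\Phi_j(\boldsymbol m)\|&\le Cj\|\boldsymbol\xi\|/\|\boldsymbol m\|,\\
\|\Phi_j(\boldsymbol m+\boldsymbol\xi)-\Phi_j(\boldsymbol m)-\Phi_j'(\boldsymbol m)\boldsymbol\xi\|&\le Cj^2\|\boldsymbol\xi\|^2/\|\boldsymbol m\|^2.
\end{aligned} \tag{A.4}
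$$
For $\|\boldsymbol\xi\|\le\|\boldsymbol m\|/2$ this is Taylor's theorem. Otherwise it follows from $\|\Phi_j\|=1$ and the bound on $\Phi_j'(\boldsymbol m)$.

Condition on $\boldsymbol Z$, and let $\boldsymbol N_j=\sum_i\{\Phi_j(\boldsymbol y_i)-E\Phi_j(\boldsymbol y_i)\}$. Put $\omega_i^2=1-\|\boldsymbol\rho_i\|^2$. Variables with $\omega_i=0$ contribute nothing to $\boldsymbol N_j$. For the others, write $\Phi_j(\boldsymbol y_i)=\Phi_j(\boldsymbol m_i+\boldsymbol\xi_i)$, where $\boldsymbol m_i=\boldsymbol Z\boldsymbol\rho_i/\omega_i$ and $\boldsymbol\xi_i=\boldsymbol e_i/\omega_i$ is standard normal.

In the Hermite expansion of this function of $\boldsymbol\xi_i$, let $\boldsymbol\Gamma_i\boldsymbol\xi_i$ be the linear part. Let $a_i$ be the $L^2$ norm of the part of order at least two. The correlation between $\boldsymbol\xi_i$ and $\boldsymbol\xi_k$ is $\Omega_{ik}/(\omega_i\omega_k)$, so Mehler's formula gives
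$$
E\|\boldsymbol N_j\|^2\le\lambda_{r+1}\sum_i\frac{\|\boldsymbol\Gamma_i\|_F^2}{\omega_i^2}+\Big(\sum_{i,k}\Omega_{ik}^2\Big)\max_i\frac{a_i^2}{\omega_i^4}. \tag{A.5}
$$

Suppose $\|\boldsymbol\rho_i\|^2\le1/2$. Then $a_i\le1\le2\omega_i^2$. The map $\boldsymbol m\mapsto E\{\Phi_j(\boldsymbol m+\boldsymbol\xi)\boldsymbol\xi^T\}$ vanishes at zero because $\Phi_j$ is even. Differentiating the normal density shows that it is Lipschitz, uniformly in $j$. Hence $\|\boldsymbol\Gamma_i\|_F^2/\omega_i^2\le CW_+\|\boldsymbol\rho_i\|^2$.

Suppose instead that $\|\boldsymbol\rho_i\|^2>1/2$. Then $\|\boldsymbol m_i\|^2\ge W_-/(2\omega_i^2)$, and (A.4) yields
$$
\|\boldsymbol\Gamma_i\|_F^2/\omega_i^2\le Cj^2\|\boldsymbol\rho_i\|^2/W_-,\qquad a_i\le Cj^2\omega_i^2/W_-.
$$
Thus (A.5) is at most $Cj^4(W_++W_-^{-2})\varepsilon^2T^2$. The variable $N^2=\sum_jj^{-6}\|\boldsymbol N_j\|^2$ therefore satisfies the stated moment bound.

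For any orthogonal projection $\boldsymbol P$ of rank $r$, the function $J_j(\|\boldsymbol{Py}\|^2)$ is a spherical harmonic of degree $2j$. Indeed, $J_j$ is orthogonal to lower-degree polynomials under the beta law of $\|\boldsymbol{Py}\|^2$. Averaging over the orthogonal maps commuting with $\boldsymbol P$ extends this to all polynomials in $\boldsymbol y$ of degree below $2j$. Hence $J_j(\|\boldsymbol{Py}\|^2)=\boldsymbol a^T\Phi_j(\boldsymbol y)$ with $\|\boldsymbol a\|\le k_j^{1/2}\max|J_j|\le Cj^\nu$, uniformly in $\boldsymbol P$.

Let $\boldsymbol u_i$ be the direction of $\boldsymbol Z\boldsymbol\rho_i$, omitting below the terms with $\boldsymbol\rho_i=\boldsymbol0$. Lemma 2.1 gives
$$
\Big|\hat B_j-\sum_i\beta_j(\theta_i)J_j(\|\hat{\boldsymbol P}\boldsymbol u_i\|^2)\Big|\le Cj^{\nu+3}N. \tag{A.6}
$$
The entries of $\boldsymbol{yy}^T-\boldsymbol I_\nu/\nu$ are harmonics of degree two. So $\boldsymbol S_D$ is the sum of $\sum_i\beta_1(\theta_i)\boldsymbol u_i\boldsymbol u_i^T$, a multiple of the identity, and a matrix of norm at most $CN$. Since $\hat{\boldsymbol P}$ maximizes $\mathrm{tr}(\boldsymbol{PS}_D)$, comparison with the projection onto the columns of $\boldsymbol Z$ gives
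$$
\sum_i\beta_1(\theta_i)(1-\|\hat{\boldsymbol P}\boldsymbol u_i\|^2)\le CN. \tag{A.7}
$$
By Markov's polynomial inequality, $|J_j(w)-1|\le Cj^{\nu/2+2}(1-w)$ on $[0,1]$. Since $\beta_j\le\beta_1$, (A.6) and (A.7) complete the proof. □

For $K\ge1$ define the event
$$
\mathcal G_K=\{K^{-1}\le W_-\le W_+\le K,\ \ N\le K^2\varepsilon T\}.
$$
Each diagonal entry of $(\boldsymbol Z^T\boldsymbol Z)^{-1}$ is distributed as $1/\chi^2_{\nu-r+1}$, and $\nu-r+1\ge2$. Hence $P(W_-<1/K)\le C/K$. Theorem 2.1 and Markov's inequality now give
$$
P(\mathcal G_K^c)\le C/K. \tag{A.8}
$$
We write $\|\cdot\|$ for the total variation norm of a measure. By (3.1), on $\mathcal G_K$ we have $\|\gamma\|=\Lambda(2)\ge T/(2K)$.

***Proof of Proposition 2.1.*** The first two claims follow from Theorem 2.1, (A.7), (A.8) and $B_1\ge c\|\gamma\|$.

By (A.3), $\beta_1(\theta)=2\theta/(\nu+2)+O(\theta^2)$, which gives (i). Also, $\beta_1(\theta)\le2\theta/(\nu+2)$ and $1-\beta_1(\theta)\le\nu/(2\theta)$. Treating $\rho_i^2\le1/2$ and $\rho_i^2>1/2$ separately, we find
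$$
|\beta_1(W\tau_i/2)-\rho_i^2|\le C(W+W^{-1})\rho_i^2(1-\rho_i^2),
$$
which gives (ii).

Since $\min(1,m\tau)\le(1+m)\tau/(1+\tau)$, we have $\tilde\lambda_1/\lambda_1\le1+W/(\nu+2)+o_p(1)$. The variable $1+W/(\nu+2)$ has a strictly lighter upper tail than $W/\nu$. This proves (iii). □

**Lemma A.1.** *Let $\Delta$ be a finite signed measure on $[0,\infty]$ such that $|\int b_j\,d\Delta|\le j^{\nu+4}\eta$ for all $j$. Let $\mu_\theta(dx)=(1+\theta)e^{-\theta x}dx$ on $[0,\infty)$, and let $\mu_\infty$ be the unit mass at zero. Put*
$$
A(t)=\iint(t-x)_+^p\,\mu_\theta(dx)\,\Delta(d\theta).
$$

*(a) We have $|A(t)|\le C\eta$ for $0\le t\le1$.*

*(b) If $\|\Delta\|\le1$ and $\eta\le e^{-L}$ with $L\ge2$, then $|\int h_q\,d\Delta|\le L^Ce^{-2\sqrt{qL/\pi}}$.*

*Proof.* The functions $x\mapsto(t-x)_+^p(1-x)^{-\nu/2}$, $0\le t\le1$, are bounded in $C^{2l}[0,1]$. By (A.1), each has a uniformly convergent expansion $\sum_{j\ge0}c_jQ_j$ with $|c_j|\le C(j+1)^{1/2-2l}$. By (2.1),
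$$
b_{j+1}(\theta)=\int_{[0,1]}Q_j(x)(1-x)^{\nu/2}\mu_\theta(dx).
$$
Hence $A(t)=\sum_jc_j\int b_{j+1}d\Delta$, and (a) follows.

For finite $\theta$, the inner integral defining $A(t)$ equals
$$
t^{p+1}\int_0^1(1-u)^pe^{-\theta tu}du+t^p\Big\{1-p\int_0^1(1-u)^{p-1}e^{-\theta tu}du\Big\}.
$$
For $\theta=\infty$ it equals $t^p$. So, if $\|\Delta\|\le1$, the function $A(t)/(1+t)^{p+1}$ extends holomorphically to $\mathrm{Re}\,t>0$ and is bounded there by $C$.

The map $t\mapsto\sqrt{t^2-1}$ sends this half-plane, slit along $(0,1]$, onto the half-plane. The slit corresponds to $[-\mathrm i,\mathrm i]$. Its harmonic measure at $t>1$ is therefore $(2/\pi)\arcsin(1/t)\ge2/(\pi t)$. By (a) and the maximum principle for $\log|A(t)/(1+t)^{p+1}|$,
$$
|A(t)|\le Ct^{p+1}e^{-2L/(\pi t)},\qquad t\ge1.
$$
Finally,
$$
p!\,(2/q)^{p+1}\int h_q\,d\Delta=\int_0^\infty A(t)e^{-qt/2}dt.
$$
The ranges $t\le1$ and $t\ge L$ contribute at most $Ce^{-cL}$. On $[1,L]$ we use $qt/2+2L/(\pi t)\ge2\sqrt{qL/\pi}$. This proves (b). □

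***Proof of Theorem 3.1.*** The criterion (3.2) is weakly continuous on sets of bounded mass. It tends to infinity with the mass, since $b_1\ge c$. Hence a minimizer exists. Strict convexity makes the values $\int b_j\,d\hat\gamma$ unique. By Lemma A.1, these values determine $\hat\Lambda$, and also the statistics $\hat\Psi_k$ of Section 5.

By Theorem 2.1, the criterion is at most $CN^2$ at $\gamma$, and hence also at $\hat\gamma$. Therefore
$$
\Big|\int b_j\,d(\hat\gamma-\gamma)\Big|\le Cj^{\nu+4}N,\qquad\|\hat\gamma\|\le C(\|\gamma\|+N). \tag{A.9}
$$
We may assume that $L$ is large, since otherwise $\zeta_q(L)\ge1$ for a large enough exponent. Take $K=e^{2\sqrt{qL/\pi}}$. On $\mathcal G_K$ we have $N/\|\gamma\|\le2K^3e^{-L}$.

Apply Lemma A.1(b) to $\Delta=(\hat\gamma-\gamma)/(\|\hat\gamma\|+\|\gamma\|)$, with $L-C\sqrt L$ in place of $L$. Since $\sqrt{L-C\sqrt L}\ge\sqrt L-C$, we get
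$$
|\hat\Lambda(q)-\Lambda(q)|\le L^Ce^{-2\sqrt{qL/\pi}}\|\gamma\|.
$$
Now $\Lambda(q)\ge\min(1,2/q)\|\gamma\|$, and (A.8) completes the proof. □

***Proof of Corollary 3.1.*** Termwise comparison with $m=1$ gives
$$
\frac{mH'(m)}{H(m)}\ge v\min(m,m^{-2}). \tag{A.10}
$$
Fix a small $x>0$. On the event $\{W_-\ge a(1+x),\ W_+\le b/(1+x)\}$, (3.1) and (A.10) give $\Lambda(a)\ge T(1+cvx)$ and $\Lambda(b)\le T(1-cvx)$. Apply Theorem 3.1 and then let $x\to0$. This proves the coverage inequality.

Let $r=1$. The density of $\log W$ at $\log(qm)$ is proportional to $m^{\nu/2}e^{-qm/2}$, which is at most $C\min(m,m^{-2})$. By (A.10), the density of $\log\Lambda(q)$ is at most $C/v$. Theorem 3.1 now gives (3.3). Applying (3.3) at $q=a$ and $q=b$ gives the asymptotic equality. □

**Lemma A.2.** *For every $U$, $d$ and $\eta>0$, there are a distribution of $(\boldsymbol\mu,\boldsymbol D)$ and a randomized function $U'$ of $\boldsymbol y_1,\dots,\boldsymbol y_d$ with the following property. For every $\boldsymbol R$, the law of $U'$ is within $\eta$, in total variation, of the law of $U$ averaged over $(\boldsymbol\mu,\boldsymbol D)$.*

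*Proof.* This is the usual Hunt–Stein averaging. The data on the $i$-th variable consist of $\boldsymbol y_i$, the sample mean, and the logarithm of the length of the contrast vector. Let the $\log\sigma_i$ be uniform on $[-M,M]$ and the $\mu_i$ uniform on $[-M',M']$, all independent.

Now replace the log-lengths and the sample means by independent draws from these uniform laws. The change in total variation tends to zero as $M'\to\infty$ and then $M\to\infty$. The convergence is uniform in $\boldsymbol R$, because the marginal laws of the shifts being absorbed do not depend on $\boldsymbol R$. Let $U'$ be $U$ applied to the resulting data. □

***Proof of Proposition 4.1.*** If $x\ge\sup H$, then $\pi_{\boldsymbol R}(x)=1$. Otherwise $x=H(m)$ for some $m>1$, and $\pi_{\boldsymbol R}(x)=G(qm)$.

Write $\boldsymbol\rho=(\rho_1,\dots,\rho_d)^T$, and let $\boldsymbol R^{(m)}$ be the correlation matrix of $m\boldsymbol{\rho\rho}^T+\boldsymbol\Omega$. It is the sum of a nonnegative rank-one matrix of trace $H(m)$ and $\boldsymbol{E\Omega E}$, where $\boldsymbol E$ is diagonal with entries in $(0,1]$. By Weyl's inequalities, its largest eigenvalue is at least $x$, and its other eigenvalues do not exceed those of $\boldsymbol R$. Its $\varepsilon$ is therefore no larger, so $P(U<x)\le\alpha$ under $\boldsymbol R^{(m)}$.

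By Lemma A.2, it suffices to treat rules based on the standardized data. Under $\boldsymbol R^{(m)}$, the conditional law of these data given $mW$ is free of $m$. Thus $\{U<x\}$ induces a level-$\alpha$ test of $m\chi^2_\nu$ against $\chi^2_\nu$. By the Neyman–Pearson lemma, its power is at most $G(qm)$. □

The next lemma supplies the perturbation for which Lemma A.1(b) is sharp.

**Lemma A.3.** *For each $\xi\ge2$ there is a real $f\in L^1(0,\infty)$, with Laplace transform $\mathcal L$, such that:*

*(a) $\int f=0$ and $\|f\|_1\le C_0\xi$;*

*(b) $\|\mathcal L\|_{C^{p-1}[0,1]}\le C\xi^{2p}e^{-\pi\xi/2}$;*

*(c) $\mathcal L(t)\ge ct^{-p}e^{-\xi\arcsin(1/t)}$ for $t\ge1$.*

*Proof.* Put
$$
\Upsilon(t)=\frac{\cosh\{\xi\arccos(1/t)\}}{\cosh(\pi\xi/2)},\qquad\mathcal L(t)=\frac{t^p\,\Upsilon(t)}{(1+t)^{2p}}.
$$
Property (c) is immediate. Since $\cosh$ is even, $\Upsilon$ is holomorphic for $\mathrm{Re}\,t>0$. There $\mathrm{Re}\arccos(1/t)\in[0,\pi/2]$, so $|\Upsilon|\le1$ and $|\mathcal L(t)|\le|1+t|^{-p}$. By the Paley–Wiener theorem, $\mathcal L$ is the Laplace transform of a real $f\in L^2(0,\infty)$.

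On the imaginary axis, $|\Upsilon'(\mathrm iy)|\le\xi/|y|$. Plancherel's theorem then gives $\int(1+\theta^2)f(\theta)^2d\theta\le C\xi^2$. Hence $\|f\|_1\le C_0\xi$ and $\int f=\mathcal L(0)=0$, which proves (a).

Let $0<t\le1$ and $|t'-t|\le t/\xi^2$. Put $w=1/t'$, so that $|w-1/t|\le2/(t\xi^2)$. We have
$$
2\cos(\mathrm{Re}\arccos w)=|w+1|-|w-1|.
$$
The right side equals 2 at $w=1/t$, and its gradient has norm at most $4/|w+1|$. Thus $\mathrm{Re}\arccos w\le C/\xi$, and so $|\Upsilon(t')|\le Ce^{-\pi\xi/2}$. Cauchy's estimates give $|\Upsilon^{(k)}(t)|\le C(\xi^2/t)^ke^{-\pi\xi/2}$ for $k\le p$. This proves (b). □

***Proof of Theorem 4.1.*** On $\mathcal R_d$ we have $\lambda_1\ge v_0d$, $v\ge v_0$ and $\varepsilon\le Cd^{-1/2}$. The upper bound follows from (3.3) with $L=\frac12\log d-C$.

For the lower bound, Lemma A.2 lets us assume that $U$ depends only on the standardized data.

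*Step 1: two distributions of loadings.* Put
$$
\kappa=(\log d)^{-1/2},\qquad S=q(1+\kappa),\qquad\xi=\pi^{-1}\big(\log d+4\sqrt{q\log d}\big).
$$
Take $f$ from Lemma A.3. Let $\Delta$ be the image of $f(\theta)d\theta$ under $\tau=2\theta/S$. Since $\int f=0$,
$$
-\int\frac\tau{1+\tau}\,\Delta(d\tau)=\frac S2\int_0^\infty e^{-St/2}\mathcal L(t)\,dt\ge c\,\xi^{-p/2}e^{-\sqrt{2S\xi}}.
$$
For the inequality, use (b) on $[0,1]$, positivity on $[1,\infty)$, and (c) on $[t_*,t_*+1]$, where $t_*=\sqrt{2\xi/S}$. Note that $\sqrt{2S\xi}=\sqrt{(2q/\pi)\log d}+O(1)$.

For $c_d\in(0,1]$ define the probability measures
$$
F_0=\frac13\Big(\delta_0+\delta_1+\frac{|\Delta|}{\|\Delta\|}\Big),\qquad F_1=F_0-\frac{c_d\,\Delta}{3C_0\xi},
$$
where $\delta_\tau$ is the unit mass at $\tau$. Both dominate $(\delta_0+\delta_1)/3$. Put $H_F(m)=\int m\tau(1+m\tau)^{-1}F(d\tau)$. For a large enough constant $C_1$, we can choose $c_d$ so that
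$$
H_{F_1}(1)-H_{F_0}(1)=\varrho:=(\log d)^{-C_1}e^{-\sqrt{(2q/\pi)\log d}}.
$$
On $[1/4,4]$ we have $c\le H_{F_0}'\le C$. Hence the solution $m_0$ of $H_{F_0}(m_0)=H_{F_1}(1)$ satisfies $c\varrho\le m_0-1\le C\varrho$.

We define a prior $\Pi_{F,m}$ on correlation matrices. Draw $\tau_i'$ independently from $F$, and put $\ell_i=\pm\{m\tau_i'/(1+m\tau_i')\}^{1/2}$ with independent fair signs. Set
$$
\boldsymbol R=\boldsymbol{\ell\ell}^T+\mathrm{diag}(1-\ell_i^2).
$$
Under this prior, $\boldsymbol y_i$ is the direction of $\pm(m\tau_i')^{1/2}\boldsymbol z+\boldsymbol\xi_i$, where $\boldsymbol z,\boldsymbol\xi_1,\dots,\boldsymbol\xi_d$ are independent $N_\nu(\boldsymbol0,\boldsymbol I_\nu)$ vectors. Given $\boldsymbol z$, the $\boldsymbol y_i$ are i.i.d.

*Step 2: the two distributions are indistinguishable when $\|\boldsymbol z\|^2\le S$.* Let $m=1$ and $s=\|\boldsymbol z\|^2/S\le1$. Let $f_0$ and $f_1$ be the conditional densities of $\boldsymbol y_i$ under $F_0$ and $F_1$, relative to the uniform law. The atom at zero gives $f_0\ge1/3$. The harmonics of $f_1-f_0$ vanish in degree zero and, by the random signs, in every odd degree.

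By (2.1), (A.1) and Lemma A.3(b),
$$
\Big|\int\beta_j(s\theta)f(\theta)d\theta\Big|=\big|\langle s\mathcal L'(s\,\cdot),Q_{j-1}\rangle\big|\le C\xi^{2p}e^{-\pi\xi/2}j^{-2l-1/2}.
$$
Lemma 2.1, Parseval's identity and $k_j\le Cj^{\nu-2}$ now give $\int(f_1-f_0)^2/f_0\le C\xi^{4p}e^{-\pi\xi}$. By Pinsker's inequality, the total variation distance between the two conditional laws of $(\boldsymbol y_1,\dots,\boldsymbol y_d)$ is at most
$$
C\sqrt d\,\xi^{2p}e^{-\pi\xi/2}=C\xi^{2p}e^{-2\sqrt{q\log d}}=o(\varrho). \tag{A.11}
$$

*Step 3: constraints on $U$.* In a one-factor model, $\lambda_2\le1$. The matrix $\boldsymbol{\rho\rho}^T-\boldsymbol{\ell\ell}^T$ has rank at most two and operator norm at most two. Hence
$$
\sum_i|\rho_i^2-\ell_i^2|\le4. \tag{A.12}
$$
Let $F\in\{F_0,F_1\}$, $m\in[1/2,2]$ and $m'\in[1/4,4]$. By (A.12) and Chebyshev's inequality, with $\Pi_{F,m}$-probability $1-O(d^{-1/3})$ we have $\boldsymbol R\in\mathcal R_d$ and
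$$
|H(m')/d-H_F(mm')|\le Cd^{-1/3}. \tag{A.13}
$$
For membership in $\mathcal R_d$, note that the atom at 1 alone gives $E\{\ell_i^2(1-\ell_i^2)\}\ge2/27>v_0$.

Put $x=d\{H_{F_1}(1)-d^{-1/4}\}$ and $\mathcal E=\mathcal E_d(U)+Cd^{-1/4}$. Under $\Pi_{F_1,1}$ and $\Pi_{F_0,m_0}$, (A.13) gives $\lambda_1>x$ outside the exceptional event. Therefore
$$
P(U<x)\le\alpha+\mathcal E\quad\text{under }\Pi_{F_1,1}\text{ and }\Pi_{F_0,m_0}. \tag{A.14}
$$
Under $\Pi_{F_0,m}$ with $m\in\{1/2,1\}$, it gives $\lambda_1<x$ and $H\{(m_0-Cd^{-1/4})/m\}<x$. Therefore
$$
P(U<x)\ge G(qm_0/m)-\mathcal E\quad\text{under }\Pi_{F_0,m},\ m\in\{1/2,1\}. \tag{A.15}
$$

*Step 4: conclusion.* Let $\phi(w)$ be the conditional probability of $\{U<x\}$ under $\Pi_{F_0,m}$, given $m\|\boldsymbol z\|^2=w$. It does not depend on $m$. Let $g_m$ be the density of $m\chi^2_\nu$. Put $\phi^*(w)=1\{w<qm_0\}$ and $k=g_{1/2}(qm_0)/g_{m_0}(qm_0)$, so that $c\le k\le C$. By (A.14) and (A.15),
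$$
\int(\phi^*-\phi)(g_{1/2}-kg_{m_0})\le(1+k)\mathcal E.
$$
The ratio $g_{1/2}/g_{m_0}$ decreases exponentially, so the integrand is nonnegative. Since $m_0-1=o(\kappa)$, for $w>S$ we have $\phi^*(w)=0$ and $kg_{m_0}-g_{1/2}\ge c\kappa g_{m_0}\ge c\kappa g_1$. Thus $\int_S^\infty\phi g_1\le C\mathcal E/\kappa$. With (A.15) at $m=1$, this gives
$$
\int_0^S\phi g_1\ge G(qm_0)-C\mathcal E/\kappa\ge\alpha+c\varrho-C\mathcal E/\kappa.
$$
On the other hand, (A.11) and (A.14) for $\Pi_{F_1,1}$ give
$$
\int_0^S\phi g_1\le\alpha+\mathcal E+o(\varrho).
$$
Hence $\mathcal E\ge c\kappa\varrho$. Since $d^{-1/4}=o(\kappa\varrho)$, the lower bound follows. □

***Proof of Proposition 4.2.*** Let each variable be the common factor plus its error. The correlation matrix is then of one-factor form with $\ell_i^2=(2+3p_i)^{-1}$. By (A.12), it lies in $\mathcal R_d$ for large $d$.

Draw the $p_i$ independently from a law $\Pi$ on $[0,1]$. Given the factor, the density of the $n$ observations on one variable is a polynomial of degree $n$ in $p_i$. So the law of all the data depends on $\Pi$ only through its first $n$ moments.

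A divided difference at $n+2$ distinct points annihilates polynomials of degree at most $n$, but not $u\mapsto(2+3u)^{-1}$. Its positive and negative parts, normalized, are two laws $\Pi_0,\Pi_1$ that give identically distributed data. Under them $\lambda_1/d$ converges in probability to different limits, say $\eta_0<\eta_1$.

Put $x=d(\eta_0+\eta_1)/2$. Under $\Pi_1$, we have $P(U<x)\le\alpha+\mathcal E_d(U)+o(1)$. Under $\Pi_0$, the bound $H(m)\le m\lambda_1$ for $m\ge1$ gives
$$
P(U<x)\ge G\{q(\eta_0+\eta_1)/(2\eta_0)\}-\mathcal E_d(U)-o(1).
$$
The two probabilities are equal, and the $o(1)$ terms do not depend on $U$. This proves the claim. □

***Proof of Theorem 5.1.*** We may assume $0<\varepsilon\le1$. Let $K=\varepsilon^{-1/5}$, and let $k$ index the population with the larger first eigenvalue, say $\lambda$. Suppose $\mathcal G_K$ holds for both samples. By (A.9) and Lemma A.1(a),
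$$
|\hat\Psi_j(t_j)-\mathcal H_j(t_jW_j)|\le CK^2\varepsilon\lambda,\qquad j=1,2.
$$
We have $\psi(\theta)=1-Ee^{-\theta V}$ with $V\sim\mathrm{Beta}(1,p)$, so $\psi'(\theta)\ge c(1+\theta)^{-2}$. Hence $\mathcal H_k'(x)\ge cv\lambda/K^2$ for $0<x\le K$.

Given the other sample, the test can therefore disagree with the event $\{\mathcal H_1(t_1W_1)>\mathcal H_2(t_2W_2)\}$ only if $W_k$ lies in an interval of length $CK^4\varepsilon/v$. The density of $W_k$ is bounded. With (A.8), the probability of disagreement is at most $CK^4\varepsilon/v+C/K\le C\varepsilon^{1/5}/v$.

Under $H_0$, $\mathcal H_1=\mathcal H_2$ is strictly increasing. The event then reduces to $(W_1/\nu_1)/(W_2/\nu_2)>F_{\nu_1,\nu_2}(\alpha)$, which has probability $\alpha$. □
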